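# Learning Non-Homogeneous Phylogenies with Several Distance Functions: Kimura's Two-Parameter Model Is Easy, the Three-Parameter Model Is as Hard as Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A substitution model usually admits several additive distance functions. When rates vary from edge to edge, different functions reveal different parts of the tree. We ask when these partial views can be combined efficiently into the whole distribution of sites, with no restriction on the tree or its edge lengths. Sites are i.i.d. throughout, and the process is stationary.

We give three results. First, under Kimura's two-parameter model, a polynomial-time algorithm uses two distance matrices to output a model tree within total variation $\varepsilon$ of the true one. Second, under Kimura's three-parameter model the same task is at least as hard as learning parity with noise, even if the output need only be a distribution with efficiently computable probabilities. Third, we explain the difference by a lattice of subgroups. Consider a reversible group-based model whose rates satisfy a support condition and whose saturation subgroups are closed under intersection. Assuming that noisy parity over finite abelian groups is hard, it is learnable in this weaker sense if and only if its lattice is distributive. Both structural conditions hold for every finitely generated submodel of the three-parameter model, and among these the full model is the only hard one.

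## 1 Introduction.

A distance based method first converts pairs of sequences into estimates of an additive metric, and then fits a tree to the estimates. Gronau, Moran and Yavneh [12] observed that the first step involves a choice. A substitution model has a family of *substitution rate (SR) functions*, each giving an additive metric, and their noise can differ greatly. They showed how to choose a function for one path under Kimura's two-parameter model (K2P), and later treated quartets [13]. Among the problems left in [12] are larger trees, more general models, and *non-homogeneous* trees, on which different functions give metrics that are not proportional.

On a non-homogeneous tree there may be no good single choice. Suppose that some edges of a K2P tree carry only transitions, while others carry a few transversions and an enormous number of transitions. A function that ignores transitions cannot see edges of the first kind. A function that counts them is saturated across edges of the second kind. Yet both kinds shape the data. This raises two questions: **(a)** can several SR functions, used together, efficiently recover everything that shapes the data? **(b)** for which models can this be done by any efficient method?

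We make these questions precise through the learning problem of Farach and Kannan [10], in the framework of Kearns et al. [16]. Given sites from an unknown model tree on $n$ taxa, one must approximate their distribution to total variation $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$. Edges may be arbitrarily short or long.

For two states, the problem was studied in [10, 1] and solved without restrictions by Cryan, Goldberg and Goldberg [5]; see [15] for later guarantees. For more states, Mossel and Roch [20] gave a polynomial-time algorithm when edge determinants and state frequencies are at least inverse polynomial. They also showed that general Markov models with singular matrices can encode noisy parity. These results do not decide the problem for the Kimura models. Their matrices are very special, but their determinants can be arbitrarily small on edges that still transmit a strong signal. Learning a topology from independently sampled quartets [2] is a different problem.

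We decide both Kimura models. K2P is learnable, the output is a K2P model tree, and the algorithm needs only the two formulae compared in [12]: Kimura's formula and the transversions-only formula. The three-parameter model (K3P) is as hard as noisy parity. In its hard instances all pairwise distances are saturated, although a strong signal involving many taxa remains.

The general explanation is algebraic. In a reversible group-based model, each type of substitution eventually randomizes a subgroup of the state space, and these subgroups generate a lattice. If the lattice is distributive and the rates satisfy a support condition, one SR function for each meet-irreducible element locates all the structure that matters. If three subgroups randomized by long edges form a diamond, the tree can compute a parity.

Several tools come from earlier work. Our SR functions are generalized logdet functions from [12]. Recovering a forest from the reliable entries of *one* metric goes back to [8, 5, 19, 6, 11], and Section 4 is a version of that idea. We also use Hadamard conjugation [14, 22] and the percolation view of a noisy edge [9]. Encoding parity in a hidden chain is due to [16, 20]. To our knowledge, the results for the Kimura models, the lattice criterion, and the method of combining the forests are new.

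Section 2 defines the models and states the theorems. Section 3 selects the SR functions, and Section 4 extracts a forest from each. Section 5 combines the forests into one tree for K2P, and Section 6 treats general distributive lattices. Section 7 proves hardness, and Section 8 discusses what remains open.

## 2 Group-Based Substitution Models.

### 2.1 Model trees.

The states form a nontrivial finite abelian group $G$. A *substitution type* is a nonzero vector $r$ of nonnegative rational rates on $G\setminus\{0\}$, with $r(a)=r(-a)$. Under this type a state $x$ changes to $x+a$ at rate $r(a)$. Let $H(r)$ be the subgroup generated by the support of $r$.

**Definition 2.1** (Model). *A model $\mathcal M$ is a finite list of types $r_1,\dots,r_s$ whose subgroups $H_i=H(r_i)$ together generate $G$. A model tree is a tree $T$ with leaf set $L$, $|L|=n$, and arbitrary times $t_{e,i}\ge0$. Edge $e$ has the rate vector $r_e=\sum_i t_{e,i}r_i$, and the state at the root is uniform.*

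These models are reversible and strongly unified in the sense of [12]. By inserting edges of length zero, we may assume that the true tree is binary. The model is fixed, and all constants may depend on it. Real numbers are computed to polynomially many bits.

Let $S_e$ be the set of leaves below $e$, and let $\mathbf 1_S$ denote the indicator vector of $S$. A site $X\in G^L$ can be written as

$$X=\xi\mathbf 1_L+\sum_{e}\sum_{a\ne0}N_{e,a}\;a\mathbf 1_{S_e},\tag{1}$$

where $\xi$ is uniform and the $N_{e,a}$ are independent Poisson variables with means $r_e(a)$. Denote the law of $X$ by $\mu$. We call the vectors $a\mathbf 1_{S_e}$ *atoms*, and let $\nu$ be the measure that gives mass $r_e(a)$ to each. Since rates are symmetric, replacing $S_e$ by its complement does not change $\mu$.

Let $Z\le G^L$ be a subgroup containing the constant vectors, and let $\mu_Z$ be the law of $X$ plus an independent uniform element of $Z$. Then $\mu_Z$ is determined by the measure $\nu_Z$ that $\nu$ induces on the nonzero classes of $G^L/Z$. Coupling the Poisson variables gives, for any two such measures,

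$$\mathrm{TV}(\mu_Z,\mu'_Z)\le\|\nu_Z-\nu'_Z\|_1.\tag{2}$$

Now run the types in a set $I$ for time $t$ on one edge. As $t$ grows, the increment along the edge converges exponentially fast to the uniform law on $\sum_{i\in I}H_i$. We call these sums, including $0$, the *saturation subgroups*. An edge *saturates* a subgroup if its increment includes an independent uniform element of that subgroup.

**Definition 2.2** (Lattice, regularity). *The lattice $\mathcal L$ of $\mathcal M$ is the closure of the saturation subgroups under sums and intersections. The model is* regular *if, for every $i$ and every $a\in H_i$, the set $\mathrm{supp}(r_i)\cup\{0\}$ contains a coset of the cyclic group $\langle a\rangle$.*

For example, a model is regular if each set $\mathrm{supp}(r_i)\cup\{0\}$ is a subgroup.

### 2.2 Kimura's models.

For DNA, $G=\mathbb Z_2^2$. One nonzero element $\tau$ represents transitions, and the other two represent transversions.

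K2P [17] has two types: transitions at rate $\alpha$, and both transversions at rate $\beta$. Its lattice is the chain $0\subset\langle\tau\rangle\subset G$. K3P [18] has a separate type for each nonzero element, so its lattice contains all three subgroups of order two.

Every model on $\mathbb Z_2^2$ is regular. Indeed, if a nonzero $a\in H_i$ is outside the support of $r_i$, then the support consists of the other two nonzero elements, which form a coset of $\langle a\rangle$.

### 2.3 The learning problem.

**Definition 2.3** (Learnability). *$\mathcal M$ is* learnable *if an algorithm does the following for every model tree. Given $\varepsilon,\delta\in(0,1)$ and i.i.d. sites, it runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a distribution $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\varepsilon$ whose probabilities can be computed in polynomial time. The model is* properly learnable *if the output is a model tree of $\mathcal M$.*

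The bound on the time also bounds the number of sites.

**Theorem 2.4.** *K2P is properly learnable. The algorithm accesses the sequences only through the pairwise distances given by Kimura's formula and by the transversions-only formula.*

This gives a guarantee for the topology as well.

**Corollary 2.5.** *Let $T$ be a K2P model tree with a given split. Suppose that for each K2P model tree lacking that split, some test on $k$ sites distinguishes it from $T$, with both error probabilities at most $1/3$. Then, given $k$, the algorithm returns a tree containing the split with probability $1-\delta$, in time $\mathrm{poly}(n,k,\log(1/\delta))$.*

*Proof.* Every tree lacking the split has a site distribution at distance at least $1/(3k)$ from $\mu$. Take $\varepsilon=1/(4k)$. □

**Theorem 2.6.** *Every regular model with a distributive lattice is learnable. If the lattice is also a chain, the model is properly learnable.*

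In *noisy parity over $V$*, where $V$ is a nontrivial finite abelian group, one must find an unknown set $S\subseteq\{1,\dots,N\}$ from independent examples $(y,\ell)$. Here $y$ is uniform in $V^N$. The label $\ell$ equals $\sum_{j\in S}y_j$ with probability $1-\theta$, and is uniform otherwise. For $V=\mathbb Z_2$ and fixed $0<\theta<1$ this is the standard problem of learning parity with noise, which is conjectured to have no polynomial-time algorithm; see [3].

Three distinct subgroups form a *diamond* if their pairwise sums coincide and their pairwise intersections coincide.

**Theorem 2.7.** *Suppose that three saturation subgroups $P,Q,W$ of $\mathcal M$ form a diamond. If $\mathcal M$ is learnable, then noisy parity over $V=P/(P\cap Q)$ has a randomized polynomial-time algorithm for every fixed $\theta<1$. For K3P this applies with $V=\mathbb Z_2$.*

**Corollary 2.8** (Dichotomy). *Assume that, over each nontrivial finite abelian group, noisy parity has no randomized polynomial-time algorithm for some $\theta<1$. Then a regular model whose saturation subgroups are closed under intersection is learnable if and only if its lattice is distributive.*

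*For $G=\mathbb Z_2^2$, only the assumption over $\mathbb Z_2$ is needed, and every model is learnable except K3P itself.*

*Proof.* Under the closure hypothesis, $\mathcal L$ consists of the saturation subgroups. Subgroup lattices of abelian groups are modular, and a modular lattice is distributive exactly when it contains no diamond [7]. Apply Theorems 2.6 and 2.7.

On $\mathbb Z_2^2$ the closure hypothesis always holds. A diamond exists only if each nonzero element is the entire support of some type, and then the model is K3P. □

## 3 Choosing the Distance Functions.

In Sections 3–6 the model is regular and $\mathcal L$ is distributive.

### 3.1 One function for each basic subgroup.

Call $K\in\mathcal L$ *basic* if it is meet-irreducible: $K\ne G$, and $K$ is not the intersection of two strictly larger members of $\mathcal L$. Let $m$ be the number of basic subgroups. Every member of $\mathcal L$ is an intersection of basic subgroups, with $G$ as the empty intersection.

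For basic $K$, let $N_K$ be the intersection of all members of $\mathcal L$ not contained in $K$.

**Lemma 3.1.** *If $y\in G$ lies in every basic subgroup that strictly contains $K$, then $y\in K+N_K$.*

*Proof.* If $X,Y\in\mathcal L$ and $X\cap Y\subseteq K$, distributivity gives $K=(K+X)\cap(K+Y)$. Hence $X\subseteq K$ or $Y\subseteq K$. It follows that $N_K\not\subseteq K$. So $K+N_K$ is an intersection of basic subgroups, each strictly containing $K$. □

Give edge $e$ the length $d_K(e)=\sum_{a\notin K}r_e(a)$, the expected number of substitutions that change the state modulo $K$. Extend $d_K$ additively to paths.

For a character $\chi$ of $G$, put $\lambda_\chi(u,v)=\mathsf E\,\chi(X_u-X_v)$. By (1), the positive number $\lambda_\chi(u,v)$ has logarithm $-\sum_e\sum_a r_e(a)(1-\chi(a))$, where $e$ ranges over the path from $u$ to $v$. Averaging over the characters that are trivial on $K$ gives

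$$d_K(u,v)=-\frac1{|G/K|}\sum_{\chi|_K=1}\ln\lambda_\chi(u,v).\tag{3}$$

Thus $d_K$ is proportional to the generalized logdet function of [12] on the invariant subspace of functions on $G/K$. It may vanish on some edges.

For K2P the basic subgroups are $\langle\tau\rangle$ and $0$. Their distances are the transversion count $2\beta$ and Kimura's total count $\alpha+2\beta$.

### 3.2 What long distances erase.

Fix a threshold $D>0$. Call a pair of leaves, and the path between them, *$K$-short* if their $d_K$-distance is at most $D$. The connected components of the graph of $K$-short pairs are the *$K$-clusters*. Write $T[A]$ for the subtree spanned by a set $A$ of leaves. Define

$$Z=\{z\in G^L:\ z_u-z_v\in K\text{ whenever }K\text{ is basic and }u,v\text{ share a }K\text{-cluster}\}.$$

**Lemma 3.2.**

1. *If $K'\subseteq K$ are basic, each $K'$-cluster lies in a $K$-cluster.*
2. *Distinct $K$-clusters span vertex-disjoint subtrees. Each edge of such a subtree lies on a $K$-short path within its cluster.*
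3. *The vectors $a\mathbf 1_A$, with $A$ a $K$-cluster and $a\in N_K$, belong to $Z$. Every element of $Z$ is a sum of at most $mn$ such vectors.*

*Proof.* Part 1 follows from $d_{K'}\ge d_K$.

For part 2, the union of the short paths in a cluster $A$ with $|A|\ge2$ is connected, so it equals $T[A]$. If two short paths share a vertex, each has an endpoint within $D/2$ of that vertex. These endpoints are within $D$ of each other, so the paths belong to the same cluster.

For part 3, test $a\mathbf 1_A$ against a basic subgroup $K'$. If $K'\subseteq K$, the vector is constant on each $K'$-cluster, by part 1. Otherwise $a\in N_K\subseteq K'$. Hence $a\mathbf 1_A\in Z$.

Order the basic subgroups as $K_1,\dots,K_m$, placing each before its proper subgroups. For $i<j$ we have $K_i\not\subseteq K_j$, so $N_{K_j}\subseteq K_i$. Suppose that all coordinates of $z\in Z$ lie in $K_1\cap\dots\cap K_{j-1}$. On a $K_j$-cluster $A$ they are congruent modulo $K_j$. By Lemma 3.1, their common residue has a representative $a\in N_{K_j}$.

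Subtract $a\mathbf 1_A$ for each such cluster. The result is in $Z$, and its coordinates lie in $K_1\cap\dots\cap K_j$. After $m$ rounds the vector is zero. □

The next theorem shows that pairwise saturation, measured by these $m$ functions, removes dependence of every order. It is the step that fails for K3P.

**Theorem 3.3.** *There is a constant $c>0$ such that every model tree satisfies*

$$\mathrm{TV}(\mu,\mu_Z)\le mn^3e^{-cD}.$$

*Proof.* Fix a $K$-cluster $A$ and $a\in N_K$. We first show that translation by $a\mathbf 1_A$ changes $\mu$ by at most $n^2e^{-cD}$.

Let $r_{\min}$ be the smallest positive entry of any type, let $r_{\max}$ be the largest total rate of a type, and put $c=r_{\min}/r_{\max}$. Only types with $H_i\not\subseteq K$ contribute to $d_K$. For each of them $a\in N_K\subseteq H_i$, so regularity provides a coset of $\langle a\rangle$ inside $\mathrm{supp}(r_i)\cup\{0\}$.

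We can therefore split off from type $i$ a Poisson stream, of rate at least $r_{\min}$, whose events add a uniform element of that coset. Events that add zero have no effect and may be inserted freely. Mark an edge if one of these streams has an event on it. A path of $d_K$-length $d$ is unmarked with probability at most $e^{-cd}$.

Every path from $A$ to $L\setminus A$ has length greater than $D$. So, with probability at least $1-n^2e^{-cD}$, all these paths contain a mark. In that event, deleting the marked edges leaves no component that meets both $A$ and $L\setminus A$. Hence $\mathbf 1_A$ is an integer combination of $\mathbf 1_L$ and the vectors $\mathbf 1_{S_e}$ of marked edges.

Conditional on the marks, the law of $X$ is invariant under adding $a\mathbf 1_L$, and under adding $a\mathbf 1_{S_e}$ for each marked $e$. In the event above it is therefore invariant under adding $a\mathbf 1_A$. This proves the first claim.

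By Lemma 3.2(3), translation by any $z\in Z$ changes $\mu$ by at most $mn^3e^{-cD}$. Average over $z$. □

It remains to learn $Z$ and $\nu_Z$.

## 4 Recovering One Forest for Each Function.

Set

$$D_0=c^{-1}\ln(4mn^3/\varepsilon),\qquad R=4D_0+10,\qquad \kappa=\frac{\varepsilon}{Cn^{m+2}},$$

where $C$ is a sufficiently large constant. Every $D\ge D_0$ then gives $\mathrm{TV}(\mu,\mu_Z)\le\varepsilon/4$.

### 4.1 Accuracy of the estimates.

A *probe* is a map $x\mapsto x_u-x_v \bmod K$, where $K$ is basic and $d_K(u,v)\le R$.

**Lemma 4.1.** *From $\mathrm{poly}(n,1/\varepsilon)\log(2/\delta)$ sites, with probability at least $1-\delta$, we obtain:*

1. *estimates $\widehat d_K(u,v)$ with $|\widehat d_K-d_K|\le\kappa$ whenever $\min(\widehat d_K,d_K)\le R$;*
2. *for every list of at most $2m$ probes and every nonzero vector of values, an estimate within $\kappa$ of the $\nu$-mass of the atoms on which the probes take those values.*

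*Proof.* There are polynomially many characters of $G^L$ that depend on at most $4m$ leaves. By Hoeffding's inequality, we can estimate all their expectations to accuracy $\kappa e^{-C'R}$, for any constant $C'$. The expectations are real, so we keep the real parts of the empirical averages. Note that $e^R$ is polynomial in $n/\varepsilon$.

For part 1, substitute the estimates into (3), and return $\infty$ if one of them is nonpositive. If $d_K\le R$, each true coefficient is at least $e^{-2R}$. If $\widehat d_K\le R$, each empirical coefficient is at least $e^{-|G|R}$. In either case, for large $C'$, the logarithms have error at most $\kappa$.

For part 2, let $Y$ be the vector of probe values at $X$, taking values in a product $\overline G$ of quotient groups. By (1), $Y$ is compound Poisson. Its intensity $\nu_Y$ is symmetric and has mass at most $2mR$ outside zero. Each character $\psi$ of $\overline G$ therefore satisfies

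$$\ln\mathsf E\psi(Y)=-\sum_y\nu_Y(y)(1-\psi(y))\ge-4mR.$$

So these logarithms can also be estimated within $\kappa$. For $y\ne0$, Fourier inversion gives

$$\nu_Y(y)=|\overline G|^{-1}\sum_\psi\overline{\psi(y)}\,\ln\mathsf E\psi(Y).\qquad\square$$

In K2P, the two characters that are nontrivial on $\tau$ have equal expectations. Averaging their estimates preserves the error bound and turns (3), for $K=0$, into Kimura's usual formula.

From now on we assume that the conclusions of Lemma 4.1 hold. Choose $D\in[D_0,D_0+1]$ at distance more than $\kappa$ from every estimate $\widehat d_K(u,v)$. This is possible because $mn^2\kappa<1$. Then $\widehat d_K(u,v)\le D$ exactly when $d_K(u,v)\le D$. Thus the short pairs, the clusters, and $Z$ are known exactly.

### 4.2 Finding the splits.

For a $K$-cluster $A$, let $T|A$ be $T[A]$ with its vertices of degree two suppressed. Each edge of $T|A$ is a path in $T$, which we call a *segment*. We identify a segment with the split it induces on $A$. For each $K$, there are at most $2n$ segments in all.

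**Lemma 4.2.** *From the matrix $\widehat d_K$ we can compute, in polynomial time, a list of true segments with the following properties. All lengths are measured by $d_K$.*

1. *Every unlisted segment has length at most $7\kappa$.*
2. *Each listed segment $\sigma$ comes with an estimate of its length, accurate to $3\kappa$.*
3. *It also comes with two* witness probes, *whose leaves belong to its cluster. Their paths share $\sigma$, and their other common edges have total length at most $6\kappa$.*

*Proof.* Consider a short pair $u,v$ in a cluster $A$. Let $U$ consist of the leaves $w\in A$ whose estimated distances to both $u$ and $v$ are at most $2D+\kappa$. The path from $w$ meets the path from $u$ to $v$ at position

$$p(w)=\tfrac12\bigl(d_K(u,w)+d_K(u,v)-d_K(v,w)\bigr),$$

measured from $u$. For $w\in U$, we can estimate $p(w)$ within $3\kappa/2$.

Each meeting point is a vertex of $T|A$. Conversely, each vertex of $T|A$ on the path is the meeting point of some $w\in U$. For the endpoints, take $u$ and $v$. At an interior vertex, the side edge lies on a short path by Lemma 3.2(2), and this supplies a leaf within $D$ of the vertex.

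Sort $U$ by estimated position. A gap larger than $4\kappa$ divides $U$ into sets $U^-$ and $U^+$, and every true position in $U^-$ is strictly smaller than every true position in $U^+$. By the previous paragraph, exactly one segment $\sigma$ lies between them. Its length differs from the gap by at most $3\kappa$. Conversely, every segment longer than $7\kappa$ lies on a short path and produces such a gap there.

We next recover the whole split of $A$. If the path of a short pair crosses $\sigma$, both its endpoints are within $2D$ of $u$ and of $v$, so they belong to $U$. Hence the short pairs crossing $\sigma$ are exactly those with one end in $U^-$ and the other in $U^+$. The graph of short pairs on $A$ is connected, so this determines the split.

Finally, let $w^-$ and $w^+$ be the leaves on either side of the gap. Take $(u,v)$ and $(w^-,w^+)$ as witnesses. Both pairs are at distance at most $4D+4\kappa\le R$. Their common path contains $\sigma$ and has length at most the gap plus $3\kappa$, which proves part 3.

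Repeat for all short pairs, keeping one copy of each split. □

The leaves $u$ and $w^-$ lie on the same side of $\sigma$. We call it the *first side*.

## 5 A Single Tree for Nested Models.

Suppose that $\mathcal L$ is a chain $G=K_0\supset K_1\supset\dots\supset K_m=0$. The basic subgroups are $K_1,\dots,K_m$, and $N_{K_j}=K_{j-1}$. Each $K_j$ with $j<m$ equals some $H_i$. Call the $K_j$-clusters *level-$j$ clusters*, and regard $L$ as the only level-0 cluster.

### 5.1 Assembling the topology.

**Lemma 5.1.** *In polynomial time we can construct a tree $T'$ on $L$ such that, at every level, distinct clusters span vertex-disjoint subtrees and every listed split is induced by an edge.*

*Proof.* Start with the star on $L$, and treat levels $1,\dots,m$ in order. During stage $j$ we maintain the following property:

$(*_j)$ Every edge of $T'$ splits at most one level-$j$ cluster, and the split it induces there is also induced by an edge of $T$.

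The star satisfies $(*_0)$. Also, $(*_{j-1})$ implies $(*_j)$, because clusters are nested and an edge of $T$ splits at most one level-$j$ cluster.

Every operation below moves some branches at a vertex $z$ to a new vertex adjacent to $z$. Such an operation preserves induced splits and the disjointness of spanned subtrees. Each leaves both vertices with degree at least three, so there are fewer than $n$ operations in total.

*Separation.* Suppose that $z$ belongs to the subtrees of two level-$j$ clusters $A$ and $B$. Move all branches at $z$ that contain leaves of $A$. The first edge of each moved branch splits $A$, so by $(*_j)$ it splits no other level-$j$ cluster. Every other cluster therefore lies within one moved branch or avoids them all. The new edge splits no level-$j$ cluster, and $(*_j)$ persists. Repeat until the level-$j$ subtrees are disjoint.

*Refinement.* Suppose that a listed split $\sigma$ of a level-$j$ cluster $A$ is not yet induced. By $(*_j)$, it is compatible with the split induced by each edge of $T'[A]$. Thus exactly one side of each such edge meets both sides of $\sigma$. Direct the edge toward that side, and take a sink $z$.

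No branch at $z$ meets both sides of $\sigma$. Move the branches that meet its first side. The new edge induces $\sigma$ on $A$. Every other level-$j$ cluster lies within one branch at $z$, so it is not split, and $(*_j)$ persists. Repeat for all listed splits of this level. □

### 5.2 Assigning the rates.

For an edge $e'$ of $T'$, let $j(e')$ be the largest level at which it splits a cluster. Let $e'$ saturate $K_{j(e')}$.

**Lemma 5.2.**

1. *These saturations and the uniform root state together add a uniform element of $Z$ to the site.*
2. *Let $H_i=K_{j-1}$. An atom of type $i$ on an edge $e$ of $T$ belongs to $Z$ unless $e$ lies in a level-$j$ segment $\sigma$. If $e$ lies in $\sigma$ and an edge $e'$ of $T'$ induces $\sigma$, then moving type-$i$ time from $e$ to $e'$ does not change its contribution to $\nu_Z$.*

*Proof.* A sum of independent uniform elements of subgroups is uniform on the sum of those subgroups. For part 1 we must therefore show that this sum is $Z$.

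Take $a\in K_{j(e')}$. At levels up to $j(e')$, the vector $a\mathbf 1_{S_{e'}}$ vanishes modulo the relevant subgroup. At higher levels it is constant on clusters. So it lies in $Z$.

Conversely, let $A$ be a level-$j$ cluster and $a\in K_{j-1}$. An edge $e'$ leaving $T'[A]$ splits no level-$j$ cluster, by vertex-disjointness. Hence $j(e')<j$, and the subgroup it saturates contains $a$. The vector $\mathbf 1_A$ equals $\mathbf 1_L$ minus the indicators of the far sides of these edges. Thus $a\mathbf 1_A$ lies in the sum, and Lemma 3.2(3) finishes part 1.

For part 2, any vector with entries in $K_{j-1}$ that is constant on level-$j$ clusters lies in $Z$. For $a\in H_i$, apply this to $a\mathbf 1_{S_e}$ in the first case. In the second case, choose the sides of $e$ and $e'$ to agree on the cluster of $\sigma$, and apply it to $a(\mathbf 1_{S_e}-\mathbf 1_{S_{e'}})$. □

Each saturation can be replaced by a finite time $O(\log(n/\varepsilon))$ of one type, at a total cost of at most $\varepsilon/4$ in variation distance.

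*Proof of Theorem 2.4.* Write $d_1$ for the transversion distance and $d_2$ for Kimura's distance. Construct $T'$ and its saturations as above.

For each listed level-1 segment $\sigma$, choose an edge of $T'$ inducing it, and give that edge the transversion count $2\beta=\widehat d_1(\sigma)$. Here $\widehat d_1(\sigma)$ is the length estimate of Lemma 4.2.

A level-2 segment $\sigma'$ is the union of the level-1 segments whose splits restrict to $\sigma'$. Its total transition count is $d_2(\sigma')-\sum_{\sigma\subseteq\sigma'}d_1(\sigma)$. For each listed $\sigma'$, choose an edge inducing it, and add to that edge the transition count

$$\alpha=\max\Bigl\{0,\ \widehat d_2(\sigma')-\sum_{\text{listed }\sigma\subseteq\sigma'}\widehat d_1(\sigma)\Bigr\}.$$

Each of the $O(n)$ segments is either estimated within $3\kappa$ or has length at most $7\kappa$. Each level-1 segment enters at most one of the sums above. So the errors in all the counts total $O(n\kappa)$. By Lemma 5.2, the output has $\|\nu'_Z-\nu_Z\|_1=O(n\kappa)\le\varepsilon/4$.

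Combining (2), Theorem 3.3, and the cost of finite saturation gives $\mathrm{TV}(\mu,\mu')\le\varepsilon$. The construction used only $\widehat d_1$ and $\widehat d_2$. □

## 6 Combining the Forests for a Distributive Lattice.

In a general model, one substitution can affect several forests at once, and pairwise distances need not tell us how the forests overlap. We recover the overlaps that matter from statistics on boundedly many taxa.

### 6.1 Estimating the joint rates.

Give each atom $x=a\mathbf 1_{S_e}$ a *label* $\lambda=(\lambda_K)$, with one entry for each basic subgroup.

- If $a\in K$, or if $e$ lies in no segment for $K$, put $\lambda_K=0$.
- Otherwise put $\lambda_K=(\sigma,\zeta)$. Here $\sigma$ is the segment containing $e$, and $\zeta\ne0$ is the difference of $x$ between its first and second sides, modulo $K$.

For unlisted segments, choose the first side arbitrarily. A label specifies all differences modulo $K$ within $K$-clusters. It therefore determines the class of $x$ modulo $Z$, and the zero label corresponds to the zero class.

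**Lemma 6.1.** *In polynomial time we can compute a nonnegative measure $\widehat\nu$ with $\|\widehat\nu-\nu_Z\|_1=O(n^{m+2}\kappa)$. It is supported on labels of true atoms, and these labels involve only listed segments.*

*Proof.* Call the atom $a\mathbf 1_{S_e}$ *bad* if, for some basic $K$ with $a\notin K$, one of the following holds:

- $e$ lies in an unlisted segment for $K$;
- $e$ lies on both witness paths of a listed segment for $K$, but outside that segment.

By Lemma 4.2, the bad atoms have total mass at most $m\cdot2n(7\kappa+6\kappa)=26mn\kappa$. Call the other atoms *good*.

For a listed $\sigma$ and a nonzero $\zeta\in G/K$, let $I_{K,(\sigma,\zeta)}(x)$ indicate that both witness probes of $\sigma$ take the value $\zeta$ at $x$. Define

$$I_{K,0}=1-\sum_{\sigma,\zeta}I_{K,(\sigma,\zeta)},\qquad I_\lambda=\prod_K I_{K,\lambda_K}.$$

On good atoms, $I_\lambda$ is exactly the indicator of the label $\lambda$.

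Put $\Lambda=(2n|G|+1)^m$. There are at most $\Lambda$ candidate labels, and $|I_\lambda|\le\Lambda$ everywhere. For $\lambda\ne0$, expanding the product writes $I_\lambda$ as a signed sum of at most $\Lambda$ indicators. Each prescribes nonzero values for a nonempty list of at most $2m$ probes.

Lemma 4.1(2) therefore estimates $\int I_\lambda\,d\nu$ within $\Lambda\kappa$. Allowing for the bad atoms, we obtain the good mass of label $\lambda$ within $\eta=27mn\Lambda\kappa$.

Keep a label if its estimate exceeds $\eta$, and give it that estimate as its mass. Every kept label then belongs to a true atom. There are at most $2n|G|$ true atoms, so

$$\|\widehat\nu-\nu_Z\|_1\le4n|G|\eta+26mn\kappa.\qquad\square$$

Let $\mu'$ be the law of a uniform element of $Z$ plus $\sum_\lambda N_\lambda x_\lambda$. Here $x_\lambda$ represents the kept label $\lambda$, and the $N_\lambda$ are independent Poisson variables with means $\widehat\nu(\lambda)$. For large $C$, Theorem 3.3, Lemma 6.1, and (2) give $\mathrm{TV}(\mu,\mu')\le\varepsilon/2$.

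### 6.2 Computing probabilities.

**Lemma 6.2.** *The probabilities of $\mu'$ can be computed in polynomial time.*

*Proof.* For each $K$-cluster $A$, let $F_A$ be obtained from $T|A$ by contracting the unlisted segments. This tree can be built from the listed splits [21], and each leaf of $A$ is assigned to one of its nodes.

Introduce a variable $y_u\in G$ for each leaf, a variable $s_z\in G/K$ for each node $z$ of each $F_A$, and the variables $N_\lambda$ modulo $|G|$. Impose two kinds of constraint:

- If leaf $u$ is assigned to node $z$, then $y_u\equiv s_z\pmod K$.
- If a listed segment $\sigma$ has endpoint $z$ on its first side and $z'$ on its second, then $s_z-s_{z'}$ is the sum of $N_\lambda\zeta$ over the kept labels with $\lambda_K=(\sigma,\zeta)$.

These constraints are solvable exactly when $y\equiv\sum_\lambda N_\lambda x_\lambda\pmod Z$, and then the $s_z$ are unique. Weight each solution by the probability of $(N_\lambda)$. The total weight of the solutions with a given $y$ is $|Z|\,\mu'(y)$.

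Form a graph whose vertices are the leaves, nodes, listed segments, and kept labels. Join each leaf to its nodes, each segment to its two endpoints, and each label to its segments. This graph has treewidth at most $4m$. To see this, represent its vertices by connected subsets of the true tree:

- a leaf by itself;
- a node by the subtree that was contracted to form it;
- a segment by its closed path;
- a label by a private interior point of an edge carrying an atom with that label.

Adjacent vertices have intersecting representatives. For each $K$, a point of $T$ lies in at most one node and three segments. It also represents at most one leaf or label. Hence $T$, suitably subdivided, gives a tree decomposition with bags of size at most $4m+1$.

For fixed width, a tree decomposition can be found in linear time without knowing $T$ [4]. Now sum the weights by dynamic programming over that decomposition. A state records the values of the variables in the current bag and, for each segment in the bag, the partial sum of its constraint. There are constantly many states per bag. This computes both the weight of a given $y$ and the total weight, whose ratio is $\mu'(y)$. □

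*Proof of Theorem 2.6.* Lemmas 6.1 and 6.2 prove learnability.

If $\mathcal L$ is a chain, construct $T'$ and its saturations as in Section 5. The measure $\nu'_Z$ is linear in the remaining times $t'_{e',i}\ge0$. Choose them to minimize $\|\nu'_Z-\widehat\nu\|_1$, which is a linear program of polynomial size.

To bound its value, use Lemma 5.2(2). For a type with $H_i=K_{j-1}$, move all its time on listed level-$j$ segments to corresponding edges of $T'$. Its time outside level-$j$ segments contributes nothing to $\nu_Z$. Its time on unlisted level-$j$ segments is $O(n\kappa)$, because type $i$ contributes positively to $d_{K_j}$. Thus some feasible solution is within $O(n\kappa)$ of $\nu_Z$.

By Lemma 6.1, the optimal solution is within $O(n^{m+2}\kappa)\le\varepsilon/4$ of $\nu_Z$. Conclude as in the proof of Theorem 2.4. □

## 7 Diamonds Encode Noisy Parity.

We now prove Theorem 2.7. Regularity is not needed.

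Let $B=P+Q=P+W=Q+W$, and let $V=P/(P\cap Q)$. Both $B/Q$ and $B/W$ are naturally isomorphic to $V$. We obtain homomorphisms

$$f,g:B\to V,\qquad\ker f=Q,\quad\ker g=W,$$

which agree on $P$ with the quotient map.

### 7.1 The hard trees.

Take $n=2N+2$ leaves, named $u,v,a_1,b_1,\dots,a_N,b_N$. Given $S\subseteq\{1,\dots,N\}$, construct a path from $u$ to $v$ with $2|S|+1$ edges. Its edges alternately saturate $Q$ and $P$, beginning and ending with $Q$.

Assign one $P$-edge to each $j\in S$. Attach $a_j$ to its first endpoint and $b_j$ to its second, by pendant edges saturating $W$. Attach every remaining leaf anywhere along the path, by a pendant edge saturating $B$. For the moment these saturations are exact.

All sites lie in the subgroup $\Omega=G\mathbf 1_L+B^L$. On $\Omega$, define

$$y_j(X)=g(X_{b_j}-X_{a_j}),\qquad\ell(X)=f(X_v-X_u),\qquad\psi_S=\ell-\sum_{j\in S}y_j.$$

**Lemma 7.1.** *The site distribution is uniform on $\ker\psi_S$.*

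*Proof.* A site is a sum of independent uniform elements of subgroups, so it is uniform on its support.

Let $p_j$ be the increment on the $P$-edge assigned to $j$. Then $y_j=g(p_j)=f(p_j)$ for $j\in S$, while $\ell=\sum_{j\in S}f(p_j)$. Thus $\psi_S=0$ on the support.

Conversely, take $X\in\Omega$ with $\psi_S(X)=0$, and assign states along the path, starting from $X_u$. Since $Q+W=P+W=B$, we can choose each next internal state to agree modulo $W$ with its attached leaf. If $z$ is the last state chosen, then $f(X_v-z)=\psi_S(X)=0$. So the final $Q$-edge can reach $X_v$. The leaves outside the construction impose no further condition, since their edges saturate $B$. □

To add noise, run all types with $H_i\subseteq P$ for a further time $t$ on the edge at $v$. Let $\rho$ be the law of this extra increment in $V$. The resulting site distribution is

$$\mu_S(X)=\frac{|V|}{|\Omega|}\,\rho(\psi_S(X)),\qquad X\in\Omega.\tag{4}$$

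As $t$ grows, $\rho$ tends to the uniform law. Fix a constant $t$ such that $\rho\ge\theta/|V|$ everywhere, and write

$$\rho=(1-\theta)\rho'+\theta\,\mathrm{Unif}(V)$$

for a probability distribution $\rho'$. All Fourier coefficients of $\rho$ are strictly positive. Fourier inversion therefore gives

$$\gamma:=\rho(0)-\max_{w\ne0}\rho(w)>0.$$

### 7.2 The reduction.

*Proof of Theorem 2.7.* Given a noisy parity example, add independent noise with law $\rho'$ to its label. The label error now has law $\rho$.

The homomorphism $X\mapsto(y(X),\ell(X))$ maps $\Omega$ onto $V^N\times V$. We can sample uniformly from any fibre: draw $\omega$ uniformly from $\Omega$, and correct its coordinates at the $b_j$ and at $v$ by fixed representatives in $P$. Denote the result by $X(y,\ell,\omega)$. By (4), this converts each example into a site with law $\mu_S$, without knowledge of $S$.

Run the learner with $\varepsilon=\gamma/(40(N+1))$ and $\delta=1/10$. Let $k$ be its polynomial bound on the number of sites. Replace each exact saturation by a finite time $O(\log(nk/\varepsilon))$, long enough that the resulting model tree is within $\min\{\varepsilon,1/(10k)\}$ of $\mu_S$.

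The $k$ simulated sites are then within total variation $1/10$ of $k$ sites from a model tree of $\mathcal M$. So, with probability at least $4/5$, the learner returns $\mu'$ with $\mathrm{TV}(\mu',\mu_S)\le2\varepsilon$.

Given $y$, draw $\omega$ and predict the label $\ell$ that maximizes $\mu'(X(y,\ell,\omega))$. If the prediction differs from $\sum_{j\in S}y_j$, then (4) implies

$$\sum_{\ell\in V}\bigl|\mu'-\mu_S\bigr|\bigl(X(y,\ell,\omega)\bigr)\ge\frac{\gamma|V|}{|\Omega|}.$$

For uniform $y$, $\ell$ and $\omega$, the vector $X(y,\ell,\omega)$ is uniform on $\Omega$. Hence, for uniform $y$, the left side has expectation at most $4\varepsilon|V|/|\Omega|$. By Markov's inequality, the prediction is wrong with probability at most $4\varepsilon/\gamma$.

Fix a nonzero $w\in V$. Make predictions at a uniform $y$, and at each of the $N$ vectors obtained by adding $w$ to one coordinate of $y$. All $N+1$ predictions are correct with probability at least $9/10$. In that event, $j\in S$ exactly when changing coordinate $j$ changes the prediction. The algorithm finds $S$ with probability at least $7/10$. □

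For K3P, $\Omega=G^L$. By (4), any set of taxa that omits one of the $2|S|+2$ leaves in the parity has a uniform marginal under $\mu_S$. In particular, when $S\ne\emptyset$, all pairwise distances are saturated under every SR function. Nevertheless, $O(N)$ sites determine $S$ by exhaustive search. The obstacle in these instances is computational.

## 8 Discussion.

For K2P, the two formulae compared in [12] are enough to learn every model tree in polynomial time, provided that both are used. Each supplies a forest, the forests can be merged, and Theorem 3.3 shows that what they miss has little effect on the data. The same principle holds for every regular model with a distributive lattice, with boundedly many taxa examined at a time. For K3P, assuming the hardness of noisy parity, neither a better distance function nor any other efficient method gives such a guarantee.

Several questions remain.

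- Our polynomial bounds have large degrees, which we have not optimized. The algorithms establish what is possible in polynomial time and would need substantial improvement for practical use.

- When the lattice is distributive but not a chain, our output is a model of bounded treewidth. We do not know whether a model tree can always be found in polynomial time.

- Corollary 2.8 does not cover irregular models with distributive lattices. It also leaves open non-distributive models that have no diamond of saturation subgroups. Neither case occurs for $G=\mathbb Z_2^2$.

- The hardness proof uses long edges, of logarithmic length with a constant that depends on the learner. Long edges are necessary in view of [20]. The proof concerns the site distribution, and it leaves open whether Corollary 2.5 holds for K3P.

- Unified models with non-uniform base frequencies, such as the Tamura–Nei model, lack the additive representation (1). Their saturation limits are partitions of the state space, and it would be interesting to find the corresponding criterion for them.
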